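# The Sample Complexity of the Perceptron Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blumer, Ehrenfeucht, Haussler, and Warmuth showed that the perceptron algorithm, run until it fits its sample, learns half-spaces in $E^n$ from $O((n\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ examples. Other algorithms have since been found to avoid the factor $\log(1/\epsilon)$. It is shown here that the perceptron does not, and that to first order it is the worst of all algorithms that return a consistent half-space. As $\epsilon\to0$, uniformly for $n\ge2$ and $\delta\le1/2$, its distribution-free sample complexity is
$$(1+o(1))\,\frac{\lfloor n/2\rfloor\ln(1/\epsilon)+\ln(1/\delta)}{\epsilon},$$
and no such algorithm needs more. The perceptron is assumed to start from zero with an update on the first example; later updates may come in any order. For the cyclic order, on data whose squared ratio of radius to margin is at most $M$, the sample complexity is shown to be $\Theta((\min\{M,\,n\log(1/\epsilon)\}+\log(1/\delta))/\epsilon)$, provided that $n\ge9$, $M\ge2$, and $\epsilon$ and $\delta$ are below absolute constants.

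**Categories and Subject Descriptors:** G.3 [Probability and Statistics]; I.2.6 [Artificial Intelligence]: Learning; I.5.0 [Pattern Recognition]

**General Terms:** Algorithms, Theory

**Additional Key Words and Phrases:** Half-spaces, lower bounds, margin, PAC learning, perceptron

## 1. Introduction

Blumer et al. [3] proved that any consistent choice of hypothesis from a well-behaved class of VC dimension $d$ has error at most $\epsilon$, with probability $1-\delta$, after $O((d\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ examples. The first application they give is to Rosenblatt's perceptron algorithm [16], which is made to cycle through one random sample until it separates it. In this paper we determine how far that application can be improved.

The general lower bound for learning half-spaces in $E^n$ is $\Omega((n+\log(1/\delta))/\epsilon)$ [3, 6]. It is attained by Hanneke's voting algorithm [7], and by the maximum margin hyperplane, as shown by Bousquet et al. [4]. The extra logarithm is known to be needed by *some* consistent learners for some classes [2, 9], and Kontorovich and Larsen [12] prove this for half-spaces, with the factor $n$. In these arguments the bad hypothesis is chosen after inspecting which points the sample has missed. They leave open whether a particular algorithm ever finds it.

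The perceptron might be expected not to. Its output, like the maximum margin hyperplane, is unchanged when unused examples are deleted. Hanneke and Kontorovich [8] used this property to obtain the bound $O((M+\log(1/\delta))/\epsilon)$, where $M$ is the squared ratio of the radius of the data to its margin. The classical negative results on the perceptron concern its running time or number of mistakes [11, 14]. We know of no earlier lower bound on its sample complexity for half-spaces of larger order than the general one.

In Section 2 (Theorem 2.1) we show that the perceptron needs the logarithm in every dimension $n\ge2$, and we find the leading constant, $\lfloor n/2\rfloor$, as $\epsilon\to0$. The same constant is an upper bound for every algorithm that returns a consistent half-space. The lower bound holds for every order of the updates after the first. Its proof arranges the examples so that the weight vector is led past a long list of points, misclassifying one at a time, and halts at the first one absent from the sample.

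That construction uses a very small margin and many updates. In Section 3 (Theorem 3.1) we show that neither is necessary. For the cyclic perceptron in dimension $n\ge9$, the smaller of the bounds of [3] and [8] is correct up to a constant factor for every $M\ge2$. In a fixed dimension, then, the full logarithm already appears at relative margin of order $1/\sqrt{\log(1/\epsilon)}$, where only $O(\log(1/\epsilon))$ updates are made. Here we make the perceptron simulate an adaptive search for absent points.

Our use of about $n/2$ groups of points, each contributing one absent point, follows the pattern of [12]. Instances that steer a fixed algorithm to a poor solution have been built, by other means, for gradient descent [1] and AdaBoost [10]. The upper bounds combine known methods from [3–5, 8] and are proved in the Appendix.

*Notation.* $E^n$ is Euclidean $n$-space, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. $H_n$ is the class of open and closed half-spaces of $E^n$, together with $\emptyset$ and $E^n$. Sample sizes are positive integers.

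## 2. The Perceptron and the Worst Consistent Learner

*Definitions.* Let $c\in H_n$ be a target and $P$ a probability distribution on $E^n$. An *$m$-sample* is a sequence of $m$ independent draws from $P$, labeled by $c$. The *error* of $h\in H_n$ is $P(h\,\Delta\,c)$.

We identify a positive example $x$ with the vector $z=(x,1)\in E^{n+1}$, and a negative example $x$ with $z=-(x,1)$. We call $z$ a *signed example* and its last coordinate the *bias coordinate*. A weight vector $w\in E^{n+1}$ defines the hypothesis $\{x:\langle w,(x,1)\rangle>0\}$ and gives $z$ the *score* $\langle w,z\rangle$. An example with positive score is classified correctly, and one with negative score incorrectly.

A *run of the perceptron* on a sample starts with $w=0$. While some signed example $z$ of the sample has score at most $0$, it picks one and makes the *update* $w\leftarrow w+z$. Initially all scores are $0$, and we require that the first example be picked. Later choices are arbitrary. The *cyclic perceptron* is the run that scans the sample in order, repeatedly, and updates whenever it can. Since the examples are exchangeable, nothing below changes for general runs if the position of the first update is chosen at random, independently of the sample.

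We use Novikoff's theorem [15]: if $|z|\le R$ and $\langle u,z\rangle\ge\gamma>0$ for a unit vector $u$ and all signed examples $z$, then every run makes at most $R^2/\gamma^2$ updates. In particular every run halts, with a consistent hypothesis in $H_n$.

**THEOREM 2.1.** *For every $0<\theta<1$ there is an $\epsilon_0>0$ such that the following holds for all $n\ge2$, $0<\epsilon\le\epsilon_0$, and $0<\delta\le1/2$. Let*
$$T=\lfloor n/2\rfloor\ln\frac1\epsilon+\ln\frac1\delta .$$

(i) *If $m\ge(1+\theta)T/\epsilon$, then for every $c\in H_n$ and every $P$, with probability at least $1-\delta$, every hypothesis in $H_n$ consistent with the $m$-sample has error at most $\epsilon$.*

(ii) *There are $c\in H_n$ and a finitely supported $P$ such that for each $m\le(1-\theta)T/\epsilon$, with probability greater than $\delta$, every run of the perceptron on the $m$-sample returns a hypothesis of error greater than $\epsilon$.*

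Part (i) is proved in Section A1. For part (ii) we begin with a path in the plane. Each of its vertices can be cut off from all the others by a line perpendicular to the step leaving that vertex.

**LEMMA 2.2.** *For integers $i,j\ge0$ let $s_i=((-1)^i\sqrt i,\ i)$ and $d_j=s_{j+1}-s_j$. There are real numbers $a_j$ such that*
$$F(i,j)=\langle s_i,d_j\rangle+a_j$$
*is negative for $i=j$ and positive for $i\ne j$.*

PROOF. Put $u_i=(-1)^i\sqrt i$ and $v_j=(u_j-u_{j+1})/2=(-1)^j(\sqrt j+\sqrt{j+1})/2$. Then $d_j=(-2v_j,1)$, and so $\langle s_i,d_j\rangle=(u_i-v_j)^2-v_j^2$. Now
$$|u_i-v_j|\ \ge\ \bigl|\sqrt i-|v_j|\bigr|\ \ge\ \tfrac12\bigl(\sqrt{j+1}-\sqrt j\bigr).$$
For $i=j$ both inequalities are equalities. For $i=j+1$ the first is strict, because $u_{j+1}$ and $v_j$ have opposite signs. For all other $i$ the second is strict. Thus $\langle s_i,d_j\rangle$ has its unique minimum at $i=j$, and it tends to infinity with $i$. Take $-a_j$ strictly between its smallest and second smallest values. □

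We next place $k$ copies of this path in a weight space of dimension $2k+1$. The copies share one coordinate of very large weight, which supplies the constants $a_j$. The first copy must use the bias coordinate, so the other copies alternate their labels in order to leave the bias as they found it.

**LEMMA 2.3.** *Let $k\ge1$, and let $N\ge2$ be even. There are distinct examples $z_0$, $z_*$, and $z_{r,j}$ $(1\le r\le k,\ 0\le j<N)$ of a target in $H_{2k}$ with the following property. Take any sequence of these examples that begins with $z_0$ and omits $z_*$. Let $f_r$ be the least $j$ for which $z_{r,j}$ is absent, with $f_r=N$ if there is none. Let $U$ be the number of $r$ for which $f_r$ is odd or equal to $N$. Then the output of every run misclassifies $z_*$ and at least $k-2U$ of the $z_{r,j}$.*

PROOF. Write $E^{2k+1}$ as the orthogonal sum of coordinate planes $V_1,\dots,V_k$ and the line of a coordinate unit vector $\mathbf e$. Let the second coordinate of $V_1$ be the bias coordinate, with unit vector $\mathbf b$. For $s\in E^2$, let $s^{[r]}$ denote its copy in $V_r$. For large numbers $\Lambda$ and $W$ define
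$$\begin{aligned}
z_0&=\mathbf b+W\mathbf e,\\
z_*&=\mathbf b-(N+k+\tfrac12)\,\mathbf e/W,\\
z_{1,j}&=d_j^{[1]}+(a_j-1)\,\mathbf e/W,\\
z_{r,j}&=\Lambda d_j^{[r]}+(-1)^j\mathbf b+\Lambda^2a_j\,\mathbf e/W\qquad(r\ge2).
\end{aligned}$$
These vectors are distinct and have bias coordinate $\pm1$, so they are signed examples. We use the formulas for all $j\ge0$, although only those with $j<N$ serve as examples.

For $\bar i=(i_1,\dots,i_k)\in\{0,\dots,N+k\}^k$ put
$$w(\bar i)=z_0+\sum_{r=1}^k\ \sum_{j<i_r}z_{r,j}.$$
Let $\nu$ be the number of $r\ge2$ with $i_r$ odd. The bias coordinate of $w(\bar i)$ is $b=1+i_1+\nu$. With $k,N,\Lambda$ fixed and $W\to\infty$, its $\mathbf e$-coordinate is $W+O(1/W)$. Since $s_0=0$, the sums of the $d_j$ telescope, and
$$\begin{aligned}
\langle w(\bar i),z_0\rangle&=W^2+O(1),\\
\langle w(\bar i),z_*\rangle&=b-(N+k+\tfrac12)+O(W^{-2}),\\
\langle w(\bar i),z_{1,j}\rangle&=F(i_1,j)+\nu+O(W^{-2}),\\
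\langle w(\bar i),z_{r,j}\rangle&=\Lambda^2F(i_r,j)+(-1)^jb+O(W^{-2})\qquad(r\ge2).
\end{aligned}$$
Only finitely many scores are involved. Choosing first $\Lambda$ and then $W$ large enough, we obtain the following for every $\bar i$ and all $j<N$.

1. The score of $z_0$ is positive, and so is that of $z_{r,j}$ when $j\ne i_r$.
2. The score of $z_{r,j}$ is negative when $j=i_r$, provided that $r\ge2$ or $\nu=0$.
3. The score of $z_*$ is negative if $b\le N+k$, and positive otherwise.

The vector $w(N+k,N,\dots,N)$ gives every example a positive score, and we let it define the target. In particular no two of the signed examples are opposite, so they correspond to distinct points of $E^{2k}$.

After the first update the weight vector is $w(0,\dots,0)$. By (1), the only possible updates from $w(\bar i)$ are on examples $z_{r,i_r}$ present in the sequence, and such an update increases $i_r$ by one. Thus every run stays among the vectors $w(\bar i)$ with $i_r\le f_r$ for all $r$. These have $b\le N+k$, so $z_*$ is misclassified at the end.

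By (2), the run can halt only when $i_r=f_r$ for all $r\ge2$. It then misclassifies $z_{r,f_r}$ for each $r\ge2$ with $f_r<N$. If $U\ge1$, this gives at least $k-1-U\ge k-2U$ errors. If $U=0$, then $\nu=0$ at the end, so (2) applies to $r=1$ as well, and there are $k$ errors. □

PROOF OF THEOREM 2.1(ii). Let $k=\lfloor n/2\rfloor$, leaving one coordinate unused if $n$ is odd. In this proof $o(1)$ denotes a quantity that tends to $0$ with $\epsilon$ at a rate depending only on $\theta$. Put
$$K=\lceil\epsilon^{\theta/8-1}\rceil,\qquad A=2\ln^2\frac1\epsilon,\qquad \mu=\frac{\epsilon\ln(1/\delta)}T,\qquad \pi=\Bigl(1+\frac\theta2\Bigr)\frac{\epsilon\ln(1/\epsilon)}T .$$
Then $\mu<\epsilon$ and $k\pi=(1+\theta/2)(\epsilon-\mu)\le2\epsilon$.

Take the examples of Lemma 2.3 with $N=2K$. Give $z_*$ probability $\mu$. Give $z_{r,j}$ probability $\pi$ for even $j$ and $A\pi$ for odd $j$. These probabilities total at most $\epsilon+2\epsilon K(1+A)=o(1)$, and the remainder goes to $z_0$.

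For $m\le(1-\theta)T/\epsilon$ we have
$$m\mu\le(1-\theta)\ln\frac1\delta,\qquad m\pi\le\Bigl(1-\frac\theta2\Bigr)\ln\frac1\epsilon.$$
For small $\epsilon$, the probability that $z_*$ is absent is therefore
$$(1-\mu)^m\ge\exp\Bigl(-\frac{m\mu}{1-\epsilon}\Bigr)\ge\delta^{1-\theta/2}\ge2^{\theta/2}\delta .$$
Condition on this event. The examples remain independent, with $\pi$ replaced by $\pi'=\pi/(1-\mu)$, and the first one is $z_0$ with probability $1-o(1)$.

Fix $r$, and let $Y$ count the even $j$ for which $z_{r,j}$ is absent. For small $\epsilon$,
$$\mathbb EY=K(1-\pi')^m\ge K\epsilon^{1-\theta/4}\ge\epsilon^{-\theta/8}.$$
Since $(1-2\pi')^m\le(1-\pi')^{2m}$, the variance of $Y$ is at most $\mathbb EY$. By Chebyshev's inequality, $\Pr(f_r=N)\le\Pr(Y=0)\le\epsilon^{\theta/8}$.

If $f_r$ is odd, then $z_{r,0}$ is present and some $z_{r,j}$ with $j$ odd is absent. With $\lambda=m\pi'$, the probability of this is at most
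$$\min\{\lambda,\ K\exp(-A\lambda)\}\le\max\{1/\ln(1/\epsilon),\ K\epsilon^2\}=o(1).$$

Hence $\mathbb EU=o(1)\,k$, and by Markov's inequality $U\le\theta k/8$ with probability $1-o(1)$. When this holds and the first example is $z_0$, Lemma 2.3 shows that every run has error at least
$$\mu+(k-2U)\pi\ \ge\ \mu+\Bigl(1-\frac\theta4\Bigr)\Bigl(1+\frac\theta2\Bigr)(\epsilon-\mu)\ >\ \epsilon .$$
Without the conditioning, this event has probability at least $(1-o(1))\,2^{\theta/2}\delta>\delta$. □

## 3. Sample Complexity with a Margin

*Definition.* A pair $(c,P)$ is *$M$-separated* if there are a unit vector $u\in E^{n+1}$ and numbers $R,\gamma>0$ with $R^2/\gamma^2\le M$ such that almost every signed example $z$ satisfies $|z|\le R$ and $\langle u,z\rangle\ge\gamma$.

**THEOREM 3.1.** *There are absolute constants $C_1,C_2,\epsilon_1>0$ such that the following holds for all $n\ge9$, $M\ge2$, $0<\epsilon\le\epsilon_1$, and $0<\delta\le1/500$. Let*
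$$D=\min\{M,\ n\ln(1/\epsilon)\}.$$

(i) *If $m\ge C_1(D+\ln(1/\delta))/\epsilon$, then for every $M$-separated pair on $E^n$ the cyclic perceptron has error at most $\epsilon$ with probability at least $1-\delta$.*

(ii) *If $m\le C_2(D+\ln(1/\delta))/\epsilon$, then for some $M$-separated pair on $E^n$ it has error greater than $\epsilon$ with probability greater than $\delta$.*

Part (i) is proved in Section A2. For part (ii) we cannot afford to visit a long list of points. Instead we put a point of probability $1/m$ at each node of a binary tree of depth $t$, where $t$ may be of order $\log m$. The perceptron descends one level per pass. At each node it branches according to whether that node's point is in the sample, and it keeps the absent points in its error region. In this way it collects error of order $t/m$ in $O(t)$ updates. To detect the end of a pass it uses a point that occurs exactly once in the sample. We make no attempt to optimize constants.

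### 3.1 A Search by Linear Tests

Fix $t\ge1$ and put $B=4t+1$. For a binary string $\sigma$ let $X_\sigma=\sum_i\sigma_iB^{-i}$. A *state* is a vector
$$s(\sigma,L)=(1,\ X_\sigma,\ X_\sigma^2,\ L)\in E^4,\qquad \sigma\in\{0,1\}^t,\quad L\in\{0,\dots,t\}.$$
The initial state is $s^0=(1,0,0,0)$. A *node of level $j$*, for $1\le j\le t$, is a string $v\in\{0,1\}^{j-1}$.

*Definition.* A *rule* $r$ consists of a *test* $g_r\in E^4$ and a *move* $\Delta_r\in E^4$. It is *enabled* in state $s$ if $\langle s,g_r\rangle<0$. We use the following rules, where each test is specified by its value at $(1,X,Y,L)$.

- The *start-up rule* $\mathsf S$ has test $-1$ and move $0$.
- The *timer* $\mathsf T$ has test $L-t+\frac12$ and move $(0,0,0,1)$.
- A node $v$ of level $j$ has test $2tB^{2j}(Y-2X_vX+X_v^2)+j-L-\frac12$ and move $(0,\ B^{-j},\ 2X_vB^{-j}+B^{-2j},\ 0)$.

The timer is enabled exactly when $L<t$. The move of $v$ takes $s(v0\cdots0,L)$ to $s(v10\cdots0,L)$.

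**LEMMA 3.2.** *No test vanishes at a state. A node $v$ of level $j$ is enabled in $s(\sigma,L)$ if and only if $j\le L$ and $v0$ is a prefix of $\sigma$.*

PROOF. Only the nodes need checking. The first term of the test of $v$ equals $2tB^{2j}(X_\sigma-X_v)^2$. If $v0$ is a prefix of $\sigma$, then $|X_\sigma-X_v|\le B^{-j}/(4t)$ and this term is at most $1/8$. The test is then negative for $j\le L$ and positive for $j>L$. Otherwise $v0$ and $\sigma$ first differ at some position $i\le j$, so
$$|X_\sigma-X_v|\ge B^{-i}\bigl(1-1/(4t)\bigr)\ge\tfrac34B^{-j}.$$
The term then exceeds $t$, and the test is positive. □

### 3.2 Simulation by the Perceptron

A perceptron adds the very vector that it tests, whereas our rules do not. We therefore represent each rule by two examples. The first carries the test together with a large *tag*. Adding the tag causes the second to be misclassified, and the second removes the tag and completes the move. For the margin to be large, each such pair must also advance the weights in a fixed direction, which we call the *clock*.

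A *block* is a copy of $E^9$, written as the orthogonal sum of a *main space* $E^5$ and the state space $E^4$. The main space is spanned by orthonormal vectors $\mathbf e,\mathbf a,\mathbf f$ and a plane orthogonal to them. In this plane choose a unit vector $\mathbf u$ and distinct unit vectors $\mathbf u_v$, one for each node, with $\langle\mathbf u,\mathbf u_v\rangle\ge1/2$. Choose $0<\xi\le1/2$ so that $\langle\mathbf u_v,\mathbf u_{v'}\rangle<1-\xi$ whenever $v\ne v'$.

Let $k\ge1$ be the number of blocks, and put $\beta=1/\sqrt t$. Starting at the empty string $\varnothing$, define numbers $\rho_v$ and $\kappa_v$ for all nodes by
$$\rho_\varnothing=1+\frac1{2kt}+\frac1t,\qquad \kappa_v=(1-\xi)\rho_v,\qquad \rho_{v0}=\rho_v+\frac1t,\qquad \rho_{v1}=\rho_v+\frac{\kappa_v+1}t .$$
Any number obtained from $1+1/(2kt)$ by at most $t$ additions of $1/t$ and at most $t$ multiplications by factors in $[1,1+1/t]$ lies between $1$ and $\frac52(1+1/t)^t<9$. In particular $1<\rho_v<9$.

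Put $\kappa_{\mathsf S}=\kappa_{\mathsf T}=1$, and define the tags
$$\tau_{\mathsf S}=\mathbf a,\qquad\tau_{\mathsf T}=3\mathbf f,\qquad\tau_v=\rho_v\mathbf u_v.$$
For a small $\eta>0$, the *trigger* and the *partner* of rule $r$ are
$$x_r=\tau_r+\eta g_r,\qquad x_r'=-\tau_r+\kappa_r\beta\,\mathbf e+\eta(\Delta_r-g_r).$$

Take $k$ orthogonal blocks in $E^n$, where $n\ge9k$, each with its own triggers and partners. Add one more vector $x_{\rm in}$, whose component in every block is $\frac\beta{2k}\mathbf e+\eta s^0$. The examples are all these vectors multiplied by a large $\Lambda\ge1$, and all are labeled positive. We refer to an example by its unscaled vector.

*The margin.* Take $\eta$ so small that the state components of each vector have total norm at most $1$. Then each vector has squared norm at most $163$, and each signed example has squared norm at most $164\Lambda^2$. Let $Q$ have component $\mathbf e+\frac\beta6(\mathbf a+\mathbf f+\mathbf u)$ in every block, so that $|Q|^2\le13k/12$. The inner product of $Q$ with a trigger is at least $\beta/12$, with a partner it is at least $\beta/3$, and with $x_{\rm in}$ it is $\beta/2$. Let the target be $\{x:\langle Q,x\rangle>0\}$. Since $164\cdot144\cdot13/12<30000$, every distribution on the examples gives a $30000kt$-separated pair.

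*The choice of scales.* By Novikoff's theorem there are at most $30000kt$ updates. Every score therefore has the form
$$\Lambda^2(A_1+\eta^2A_2)+b.$$
Here $b$ is the number of updates so far, the *main score* $A_1$ comes from the main spaces, and $A_2$ comes from the state spaces. The triple $(A_1,A_2,b)$ ranges over a finite set independent of $\eta$ and $\Lambda$. Choose $\eta$ small, and then $\Lambda$ large, so that every score has the sign of $A_1$ if $A_1\ne0$, and the sign of $A_2$ if $A_1=0\ne A_2$.

*Definition.* The *light* points of a block are the triggers of the timer and of the nodes. Its *heavy* points are $x_{\mathsf S}$ and all the partners. A sample is *regular* for the block if the following hold.

- (R1) Its first example is $x_{\rm in}$.
- (R2) The block's timer trigger occurs exactly once.
- (R3) Each occurrence of a light point of the block is immediately preceded by $2t+1$ consecutive segments of the sample, not including the first position. Each segment contains all the heavy points of the block and none of its light points.

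The *path* of the block is the string $\sigma\in\{0,1\}^t$ defined recursively as follows: $\sigma_j=1$ exactly when the trigger of the node $\sigma_1\cdots\sigma_{j-1}$ occurs in the sample.

**LEMMA 3.3.** *Suppose that the sample is regular for a block with path $\sigma$. Then the output of the cyclic perceptron misclassifies that block's trigger $x_v$ for every node $v$ such that $v0$ is a prefix of $\sigma$.*

PROOF. The first update is on $x_{\rm in}$. No vector has a negative $\mathbf e$-coordinate, so the main score of $x_{\rm in}$ is positive from then on. Thereafter the weights in the given block change only through updates on its own points, and $A_1$ and $A_2$ for those points depend only on these weights. We describe the weights divided by $\Lambda$. We write their $\mathbf e$-coordinate as $\rho/\beta$ and call $\rho$ the *reading* of the clock. The clock contributes $\kappa_r\rho$ to the main score of $x_r'$, and an update on $x_r'$ raises $\rho$ by $\kappa_r/t$.

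*Start-up.* Initially the weights are $(\rho/\beta)\mathbf e+\eta s^0$ with $\rho=1/(2kt)$. For weights of this form all partners have positive score, while $x_{\mathsf S}$ has $A_1=0$ and $A_2=-1$. After an update on $x_{\mathsf S}$, the partner $x'_{\mathsf S}$ has main score $\rho-1$, and all other heavy points have positive main score. If $\rho<1$, an update on $x'_{\mathsf S}$ restores the original form, with $\rho$ raised by $1/t$.

Thus, as long as no light point of the block is scanned, updates on $x_{\mathsf S}$ and $x'_{\mathsf S}$ alternate. After $2t+1$ of them the weights are
$$(\rho/\beta)\,\mathbf e+\mathbf a+\eta s \tag{$*$}$$
with $s=s^0$ and $\rho=1+1/(2kt)$. Until that moment each segment in (R3) forces an update, so it is reached before the first light point is scanned.

*One round.* Suppose that the weights have the form $(*)$, with $s$ a state and $1<\rho<9$. All heavy points have positive main score. A light point $x_r$ has $A_1=0$ and $A_2=\langle s,g_r\rangle\neq0$, so it causes an update exactly when $r$ is enabled. There are two cases to consider.

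- After an update on $x_{\mathsf T}$, the main score of $x'_{\mathsf T}$ is $\rho-9<0$. The main scores of the other heavy points are unchanged.
- After an update on $x_v$ made at reading $\rho=\rho_v$, the partner of a node $v'$ has main score
$$\rho_v\rho_{v'}\bigl(1-\xi-\langle\mathbf u_v,\mathbf u_{v'}\rangle\bigr).$$
This is negative for $v'=v$ and positive otherwise. The main scores of the remaining heavy points are unchanged.

In both cases $x_r'$ is the only heavy point that can cause an update. By (R3) it is scanned before the next light point. The two updates together restore the form $(*)$, with $s+\Delta_r$ in place of $s$ and $\rho+\kappa_r/t$ in place of $\rho$.

*The descent.* While $L=0$ no node is enabled, so the first round is a timer round. We claim that for $1\le j\le t$, just after the $j$th timer round, the state is $s(v0\cdots0,j)$ and the reading is $\rho_v$, where $v=\sigma_1\cdots\sigma_{j-1}$. This holds for $j=1$.

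Assume it for $j$. By Lemma 3.2, the enabled nodes are $v$ and those $v'$ for which $v'0$ is a prefix of $v$. The triggers of the latter are absent, by the definition of $\sigma$. By (R2), every other light example is scanned before the timer trigger is met again. If $x_v$ is absent, then $\sigma_j=0$ and no node round takes place during this pass. If it is present, then $\sigma_j=1$, and its first scanned occurrence starts a round at reading $\rho_v$. That round sets the $j$th digit to $1$, after which no node of level $j$ is enabled. In either case the string becomes $\sigma_1\cdots\sigma_j0\cdots0$. If $j<t$, the next timer round establishes the claim for $j+1$. All readings along the way lie in $(1,9)$, by the bound given after the definition of $\rho_v$.

After the pass for $j=t$ the state is $s(\sigma,t)$. The timer is disabled and the triggers of all enabled nodes are absent, so the block receives no more updates. By Lemma 3.2, the triggers in the statement have negative score. □

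### 3.3 The Lower Bound

**LEMMA 3.4.** *Let $k,t\ge1$ be integers, $n\ge9k$, and $m\ge10^6\,k\,32^t$. There is a $30000kt$-separated pair on $E^n$ for which, with probability at least $1/384$, the cyclic perceptron on an $m$-sample has error at least $kt/(384m)$.*

PROOF. Put $N=2^t$. Each block has $N$ light points and $N+2\le2N$ heavy points. Give each light point probability $1/m$ and each heavy point probability $1/(8kN)$. The remainder, which is at least $1/2$, goes to $x_{\rm in}$.

Fix a block. The probability of (R1) and (R2) together is at least $\frac12(1-1/m)^{m-1}\ge1/6$. Condition on them and on the position of the timer trigger. Now reveal, level by level, the positions occupied by the triggers along the path. At every stage the unrevealed examples are independent, each conditioned to avoid at most $t$ light points. Each of them equals the next trigger with probability at most $1/(m-t)\le2/m$. Hence that trigger is absent with probability at least $(1-2/m)^m\ge1/16$. Given (R1) and (R2), the expected number of zeros in the path is thus at least $t/16$.

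For (R3) use segments of length $160kNt$. The total length of $2t+1$ of them is $\ell\le480kNt^2$. A given heavy point is missing from a given segment with probability at most $\exp(-20t)$. If (R3) fails, then some light point occurs in one of the first $\ell+1$ positions, or within $\ell$ positions after another light point, or after $2t+1$ segments one of which lacks a heavy point. Summing over positions, this has probability at most
$$\frac{(\ell+1)N}m+\frac{\ell N^2}m+2N^2(2t+1)\exp(-20t)\ \le\ \frac{1440\,k\,32^t}m+10^{-6}\ <\ \frac1{192}.$$

Let $Z$ be the total number of zeros in the paths of those blocks for which the sample is regular. The estimates above give
$$\mathbb EZ\ge k\Bigl(\frac t{96}-\frac t{192}\Bigr)=\frac{kt}{192}.$$
Since $Z\le kt$, it follows that $Z\ge kt/384$ with probability at least $1/384$. By Lemma 3.3 the error is at least $Z/m$. □

PROOF OF THEOREM 3.1(ii). First suppose that $m<\ln(1/\delta)/(4\epsilon)$. Take two positive examples $x$ and $-x$ with $|x|=1$, and give them probabilities $1-2\epsilon$ and $2\epsilon$. This pair is $2$-separated. For $\epsilon\le1/4$, the point $-x$ is absent with probability $(1-2\epsilon)^m\ge\exp(-4\epsilon m)>\delta$. The output is then $w=(x,1)$, whose hypothesis excludes $-x$ and has error $2\epsilon$. Since $\delta\le1/500$, this case includes all $m\le1/\epsilon$.

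Next suppose that $1/\epsilon<m\le10^{-8}D/\epsilon$. Put
$$J=\lceil400\epsilon m\rceil\le401\epsilon m,\qquad k=\min\{J,\lfloor n/9\rfloor\},\qquad t=\lceil J/k\rceil.$$
Then $J\le kt\le2J$. As $D\le M$, this gives $30000kt\le M$. Also $t\le1+18J/n$, and as $D\le n\ln(1/\epsilon)$, this gives $32^t\le32\epsilon^{-1/2}$. Hence
$$10^6\,k\,32^t\le10^6\cdot401\cdot32\,\sqrt\epsilon\ m\le m$$
once $\epsilon_1$ is small enough. By Lemma 3.4, with probability at least $1/384>\delta$ the error is at least $J/(384m)>\epsilon$.

For $C_2=10^{-8}/2$ these two cases cover every $m$ in the statement. □

## 4. Summary and Open Problems

The bound given in [3] for the perceptron has the right order in every dimension $n\ge2$. As $\epsilon\to0$, its constants can be lowered to those of Theorem 2.1 and no further. For the cyclic perceptron in dimension at least $9$, a margin improves the order of the bound only once the dimension-free bound of [8] takes over. The maximum margin hyperplane needs only $O((n+\log(1/\delta))/\epsilon)$ examples [4], so in the worst case the two classical ways of separating a sample differ by an unbounded factor.

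The following questions remain.

1. Can a logarithm be saved by choosing the first update, as well as the later ones, after examining the whole sample?
2. Does Theorem 3.1 hold for $2\le n\le8$, or when the sample is reshuffled on every pass?
3. What is the sample complexity of the perceptron on the Boolean domain of [3, Example 2.4]? Both of our constructions use coordinates of very different scales.

## Appendix A

### A1. Proof of Theorem 2.1(i)

We follow the double sampling argument of [3], with a longer second sample. In place of the growth function we use a count obtained by the method of Clarkson and Shor [5]. We need one fact about polytopes: an $n$-dimensional convex polytope with at most $q$ vertices has at most $2\binom q{\lfloor n/2\rfloor}$ facets [13, Section 5.5]. Throughout, $k=\lfloor n/2\rfloor\ge1$.

**LEMMA A1.1.** *Fix a sequence of $N>n$ examples of a target in $H_n$. The error set of $h\in H_n$ is the set of positions that it misclassifies. For $l\ge1$, the number of distinct error sets of size at most $l$ is at most*
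$$G(l)=2(2e)^n\,(eN/k)^k\,(1+l/n)^n .$$

PROOF. On a finite set, every member of $H_n$ is given by a weight vector with no zero scores. Choose such a vector for the target and one for each error set. Perturb the signed examples $z_1,\dots,z_N$, keeping the signs of all these scores, so that any $n+1$ of them are linearly independent.

Call a ray of weight vectors a *corner* if exactly $n$ scores vanish on it. Its *level* is the number of negative scores. Let $I$ be an error set. The weight vectors with scores at most $0$ on $I$ and at least $0$ elsewhere form a nonzero pointed polyhedral cone. Any extreme ray of this cone is a corner of level at most $|I|$. The set $I$ is determined by this corner and a subset of its $n$ zeros. So it suffices to show that the number $\Gamma$ of corners of level at most $l$ is at most $G(l)/2^n$.

Form a set $S$ by including each position independently with probability $p=n/(n+l)$. Say that a corner *survives* if $S$ contains all its zeros and none of its negative positions. A corner of level at most $l$ survives with probability at least $p^n(1-p)^l\ge(p/e)^n$.

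If $|S|>n$, distinct surviving corners define distinct facets of the cone generated by $\{z_i:i\in S\}$. The target gives every $z_i$ a positive score, so this is the cone over an $n$-dimensional polytope with at most $|S|$ vertices. Thus at most $2\binom{|S|}k$ corners survive. The same bound holds if $|S|=n$, when at most two survive, and if $|S|<n$, when none do. Taking expectations,
$$\Gamma\,(p/e)^n\le2\binom Nk p^k\le2(eN/k)^k.\qquad\square$$

Now fix an integer $r>2$ with $(1+\theta)\frac{r-2}{r+2}\ge1+\theta/2$. Put $y=\epsilon m\ge(1+\theta)T$ and $N=(r+1)m$. For small $\epsilon_0$ we have $y\ge2r$ and $N>n$.

Let $p_0$ be the probability that some hypothesis in $H_n$ of error greater than $\epsilon$ is consistent with the $m$-sample. Draw $rm$ further examples. By Chebyshev's inequality, a binomial variable with parameters $rm$ and $\epsilon$ is less than $(r-1)y$ with probability at most $r/y\le1/2$. So a fixed hypothesis of error greater than $\epsilon$ misclassifies at least $(r-1)y$ of the new examples with probability at least $1/2$. Therefore, with probability at least $p_0/2$, the combined sample has an error set of size at least $(r-1)y$ that avoids the first $m$ positions.

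Under a random permutation of the $N$ examples, a given set of $l$ positions avoids the first $m$ with probability at most $(r/(r+1))^l\le e^{-l/(r+1)}$. Hence
$$p_0\le2\sum_{l\ge(r-1)y}G(l)\,e^{-l/(r+1)} .$$
Put $\alpha=1/((r+1)(r+2))$. Using $N=(r+1)y/\epsilon$ and the inequality $(ex/k)^k\le e^x$ for $x\ge 0$, we have
$$(1+l/n)^n\le\alpha^{-n}e^{\alpha l},\qquad (eN/k)^k\le\Bigl(\frac{r+1}{\alpha\epsilon}\Bigr)^ke^{\alpha y}.$$
Since $1/(r+1)-\alpha=1/(r+2)$, what remains is a geometric series, whose sum is at most $(r+3)\exp(-(r-1)y/(r+2))$. As $n\le3k$ and $\alpha\le1/(r+2)$, there is a constant $K_r$, depending only on $r$, such that
$$p_0\le K_r^k\,\epsilon^{-k}\exp\Bigl(-\frac{r-2}{r+2}\,y\Bigr)\le\bigl(K_r\,\epsilon^{\theta/2}\bigr)^k\,\delta .$$
This is at most $\delta$ when $\epsilon_0$ is small enough. □

### A2. Proof of Theorem 3.1(i)

If $D=n\ln(1/\epsilon)$, apply Theorem 2.1(i) with $\theta=1/2$. If $D=M$, the bound is that of [8], and we include the argument, which comes from [4].

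Put $q=\lfloor M\rfloor$ and assume $m\ge2q$. Divide the positions into $2q$ groups, each of size at least $m/(4q)$. By Novikoff's theorem, some $q$ groups contain all positions at which an update is made. Deleting the other groups leaves the sequence of updates of the cyclic perceptron unchanged.

For any fixed choice of $q$ groups, the output computed from them is independent of the remaining examples, of which there are at least $m/4$. The probability that this output has error greater than $\epsilon$ and yet is consistent with those examples is at most $e^{-\epsilon m/4}$. There are at most $4^M$ choices. The probability of error greater than $\epsilon$ is therefore at most $4^Me^{-\epsilon m/4}$, which is at most $\delta$ for $m\ge6(M+\ln(1/\delta))/\epsilon$. □
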